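\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\ur}{\underline r}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\title{Finite solvability of investment-reinsurance problems in incomplete markets with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In this paper, we study the scope of the Riccati method, which expresses a value function through finitely many quantities that do not depend on wealth. An insurer faces bounded Cram\'er-Lundberg claims and trades under convex constraints in a market with fewer stocks than Brownian motions. She minimizes the expectation of a strictly convex loss, which is decreasing or has an interior minimum, and whose conjugate is polynomially bounded. We call her problem finitely solvable if a fixed number of parameters determines the value function in all markets with bounded random coefficients. We require only that the formula be locally Lipschitz in the parameters, or that the parameters be continuous in the market. We prove a necessary and sufficient condition for finite solvability. It singles out three explicit families: exponential loss with a constant interest rate, certain power and logarithmic losses with cone constraints, and quadratic loss with linear constraints and no insurance risk. In each family three parameters suffice. In particular, the quadratic problem solved by Shi and Xu stops being finitely solvable if the retention has a finite positive cap or, for a nonzero target, if the interest rate is random. For the mean-variance problem with a random rate, constant stock coefficients and a nondegeneracy condition, we show that any $d$ continuous parameters leave a worst-case error of order at least $d^{-3}$ in the efficient frontier.

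\smallskip
\textbf{Keywords:} Investment-reinsurance; random coefficients; random interest rate; stochastic Riccati equations; finite-dimensional representation; Borsuk-Ulam theorem

\smallskip
\textbf{Mathematics Subject Classification (2020)} 93E20; 60H30; 91G10; 91G05

\section{Introduction}

When market coefficients are random processes, the standard way to solve an investment or reinsurance problem is to separate wealth from the other variables. One guesses how the value function depends on wealth, and the unknown coefficients of the guess then satisfy a few backward stochastic differential equations (BSDEs). For a quadratic criterion these are the stochastic Riccati equations (SREs).

Lim and Zhou \cite{LZ} and Lim \cite{Lim} solve the unconstrained mean-variance problem in this way, and they allow the interest rate to be random. Hu and Zhou \cite{HZ} treat cone constraints with two SREs and a deterministic rate. Czichowsky and Schweizer \cite{CS} and Hu, Shi and Xu \cite{HSX} add jumps. Hu, Imkeller and M\"uller \cite{HIM} handle exponential, power and logarithmic utilities with one BSDE each, and Morlais \cite{Mo} treats exponential utility with jumps. For an insurer, Bai and Zhang \cite{BZ} regard the sign constraints on reinsurance and investment as an obstacle to the Riccati method. Shi and Xu \cite{SX} overcome this obstacle with a partially coupled pair of SREs. Their interest rate is deterministic and their retention is unbounded. The first question they leave open is how to proceed when the rate is random.

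This history shows that the failure of one guess does not settle a problem. The quadratic guess fails under cone constraints, but a slightly larger guess succeeds. The piecewise quadratic guess fails in turn under interval constraints; see Miao and Bai \cite{MB}. One may still hope that more equations and a better formula will cover such constraints, a random rate, or another utility. The aim of this paper is to decide exactly when a finite formula exists.

We work in the model of \cite{SX}, with bounded claims and fewer stocks than Brownian motions. We allow a convex constraint on the amounts invested, a cap on the retention, a random rate with values in an interval, and a general strictly convex loss subject to Assumption \ref{ass}. We ask for a fixed number of parameters that determine the value function in every market with bounded coefficients, under a weak regularity condition (Definition \ref{def}). Theorem \ref{main} lists all problems for which such parameters exist. With one exception, they are invariant under a translation or a scaling of wealth, possibly on each side of the target separately. The exception is the linear-quadratic problem of \cite{LZ,Lim}, and the sign constraint on reinsurance is enough to destroy it. Hence the question of Shi and Xu has no answer of Riccati type in this sense, however many equations are used. For that question we also obtain a quantitative lower bound and a single market in which every Lipschitz representation fails (Theorems \ref{frontier} and \ref{single}). These two results need a nondegeneracy condition, but they use only constant stock coefficients and an arbitrarily narrow range of rates.

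Problems outside our list can still be described by other means. Backward stochastic partial differential equations are used by Peng \cite{Peng}, Mania and Tevzadze \cite{MT} and Qiu \cite{Qiu}. Duality and coupled forward-backward systems are used by Labb\'e and Heunis \cite{LH} and Horst et al.\ \cite{HHIRZ}. These descriptions are infinite-dimensional or depend on the initial wealth, and our theorem explains why. The closest converse results characterize utilities of hyperbolic absolute risk aversion type by a prescribed structural property. The property is fund separation in Cass and Stiglitz \cite{CaS} and Schachermayer, S\^irbu and Taflin \cite{SST}, the existence of a risk-tolerance wealth process in Kramkov and S\^irbu \cite{KS}, and scale invariance in Perets and Yashiv \cite{PY}. We assume no such structure, and we determine the constraints and the rate together with the loss. Our question is the control counterpart of the existence of finite-dimensional filters \cite{HMS} and of finite-dimensional realizations of forward rate models \cite{BS}. We know of no earlier answer to it.

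The proof rests on one observation. An untraded Brownian motion can choose quickly among several markets, and this averages their value functions. By the theorems of Brouwer and Borsuk-Ulam, a nonlinear finite-dimensional family of value functions must therefore lie in a finite-dimensional \emph{linear} space. This space also contains $(F')^2/F''$ for suitable averages $F$, and counting poles then identifies the loss. We borrow the use of the Borsuk-Ulam theorem from the theory of nonlinear widths \cite{DHM}, and the dual linearization of Merton's problem from \cite{KLS,CH}. Linear spaces invariant under nonlinear operators are studied systematically in \cite{GS}. Two observations of \cite{SX} enter when we identify the constraints and exponents: wealth cannot jump over the target from below, and claim-dependent coefficients can make insurance risk attractive above the target.

Section \ref{fm} sets up the model and defines finite solvability. Section \ref{cl} states and proves the classification. Section \ref{mv} treats the mean-variance problem with a random rate, and Section \ref{cr} concludes. Appendix \ref{appA} records facts on convex functions, and Appendix \ref{appB} proves Lemma \ref{merton}.

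\section{Problem formulation}\label{fm}

Let $(\Omega,\mathcal F,\PP)$ be the completed canonical space of an $n$-dimensional Brownian motion $W$ and an independent Poisson random measure $\gamma(dt,dy)$ with intensity $\lambda\,dt\,\nu(dy)$. Here $\lambda>0$, and the claim law $\nu$ is a probability on $(0,\infty)$ with bounded support. Let $\{\mathcal F_t\}$ be the augmented natural filtration. We write $N_t$ for the number of claims up to time $t$, and $T_1$, $Y_1$ for the time and size of the first claim. Let $b_Y$ and $\sigma_Y^2$ be the first two moments of $\nu$. Given the insurer's loading $\eta$ and the reinsurer's loading $\eta_r>0$, put
\[
b=\lambda b_Y\eta_r,\qquad \bar b=b+\lambda b_Y,\qquad a=\lambda b_Y(\eta-\eta_r).
\]

Throughout, the number of stocks satisfies $1\le m<n$. We fix $T>0$ and constants $\ur\le\bar r$. A \emph{market} with horizon $\tau\in(0,T]$ is a triple $\theta=(r,\mu,\sigma)$ of bounded predictable processes on $[0,\tau]$, with values in $[\ur,\bar r]\times\R^m\times\R^{m\times n}$, such that $\sigma\sigma^\top$ is uniformly positive definite. The bounds may depend on the market. Let $\Theta_\tau$ be the set of these markets. The interest rate is a fixed constant if $\ur=\bar r$, and it may be random if $\ur<\bar r$.

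Let $\Pi\ne\{0\}$ be a closed convex subset of $\R^m$ containing $0$, and let $\bar q\in[0,\infty]$. A strategy consists of the amounts $\pi$ invested in the stocks and the retention $q$. It is \emph{admissible} if it is predictable and square integrable, with $\pi\in\Pi$ and $0\le q\le\bar q$. The insurer's wealth follows
\begin{equation}\label{wealth}
dX_t=(r_tX_t+\pi_t^\top\mu_t+\bar bq_t+a)\,dt+\pi_t^\top\sigma_t\,dW_t-q_t\int y\,\gamma(dt,dy),\qquad X_0=x.
\end{equation}
In \cite{SX}, $\Pi$ is a cone and $\bar q=\infty$. The choice $\bar q=1$ forbids new business, and $\bar q=a=0$ gives a pure investment problem. The value function of $\theta\in\Theta_\tau$ is
\[
V^\theta(x)=\inf\big\{\E[\ell(X_\tau)]:\ (\pi,q)\text{ admissible}\big\}.
\]
We regard $\ell$ itself as the value function for the horizon $0$.

For a convex function $F$, let $I_F$ be the interior of $\{F<\infty\}$ and let $F^*(u)=\sup_x\{xu-F(x)\}$. The following assumption is always in force.

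\begin{assumption}\label{ass}
The loss $\ell:\R\to(-\infty,\infty]$ is lower semicontinuous, convex, and strictly convex where it is finite, with $I_\ell\neq\emptyset$. Either $\ell$ is decreasing, and we put $D=(-\infty,0)$, or $\ell$ attains its minimum in $I_\ell$, and we put $D=\R$. For some $C,M\ge1$,
\[
\ell^*(u)\le C(|u|^M+|u|^{-M}),\qquad u\in D\setminus\{0\}.
\]
\end{assumption}
The first case covers utilities $-\ell$ on a half-line or on the whole line. The second covers target criteria such as $(x-\zeta)^2$. No smoothness is assumed.

\begin{definition}\label{def}
The problem is \emph{finitely solvable} if there is an integer $d$ with the following property. For each $\tau\in(0,T]$ there are maps $P:\Theta_\tau\to\R^d$ and $\Phi:\R\times P(\Theta_\tau)\to(-\infty,\infty]$ such that
\begin{equation}\label{rep}
V^\theta(x)=\Phi(x,P(\theta)),\qquad x\in\R,\ \theta\in\Theta_\tau,
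\end{equation}
and at least one of the following holds.
\begin{itemize}
\item[(a)] For each $x$, the function $\Phi(x,\cdot)$ is locally Lipschitz on the set where it is finite.
\item[(b)] $P(\theta_j)\to P(\theta)$ whenever $\theta_j\to\theta$ in $dt\otimes d\PP$-measure, with $\theta_j$ and $(\sigma_j\sigma_j^\top)^{-1}$ bounded uniformly in $j$.
\end{itemize}
\end{definition}

\begin{remark}\rm
A solution by $d$ BSDEs that do not involve $x$ has the form \eqref{rep}, with $P(\theta)$ their initial value. The generators, the terminal values and $\Phi$ may depend on $\ell$, on the constraints and on the insurance data. For example, the formula $P_{1,0}[(x-h_0)^+]^2+P_{2,0}[(x-h_0)^-]^2$ of \cite{SX} satisfies (a). Some regularity must be imposed, since otherwise one real number can encode a whole convex function.
\end{remark}

We close this section with a dual estimate. For a market $\theta$, put $\vartheta=\sigma^\top(\sigma\sigma^\top)^{-1}\mu$, $K(\theta)=\|\int_0^\tau|\vartheta_t|^2dt\|_\infty$ and
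\[
\xi^0_t=(1+\eta_r)^{N_t}e^{-\lambda\eta_rt},\qquad
\xi_t=\xi^0_t\exp\Big(-\int_0^t\vartheta^\top dW-\frac12\int_0^t|\vartheta|^2ds\Big).
\]
Every moment of $\xi_\tau$, positive or negative, has a bound that depends on the market only through $K(\theta)$. Let $B_t=\exp\int_0^tr_sds$. The process $\xi_t(X_t/B_t-\int_0^ta/B_s\,ds)$ is a local martingale with integrable supremum, hence a martingale. Fenchel's inequality $\ell(X_\tau)\ge UX_\tau-\ell^*(U)$ with $U=u\xi_\tau/B_\tau$ now gives
\begin{equation}\label{dualbound}
(V^\theta)^*(u)\le C'(|u|^M+|u|^{-M}),\qquad u\in D\setminus\{0\},
\end{equation}
where $C'$ depends on the market only through a bound on $K(\theta)$. Thus $V^\theta>-\infty$. Moreover $V^\theta$ is convex, and it is nonincreasing if $\ell$ is.

If the rate equals a constant $r$ on $[0,\tau]$, we write $X_\tau=\phi^r_\tau(x)+G_\tau$, where
\begin{equation}\label{gain}
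\begin{split}
\phi^r_\tau(x)&=xe^{r\tau}+a\int_0^\tau e^{rs}ds,\\
G_t&=\int_0^te^{r(\tau-s)}\Big[\pi_s^\top(\mu_sds+\sigma_sdW_s)+q_s\Big(\bar b\,ds-\int y\,\gamma(ds,dy)\Big)\Big].
\end{split}
\end{equation}
The process $\xi G$ is a martingale.

\section{Classification of the finitely solvable problems}\label{cl}

We identify two losses that differ by a positive factor and an additive constant. Three families will appear:
\begin{align}
\ell(x)&=e^{-\varrho x}, &&\varrho>0;\label{E}\\
\ell(x)&=-\tfrac1p(x-\zeta)^p\quad(x>\zeta), &&p<1;\label{P}\\
\ell(x)&=A_1[(x-\zeta)^+]^{p_1}+A_2[(x-\zeta)^-]^{p_2}, &&A_1,A_2>0,\ p_1,p_2>1.\label{T}
\end{align}
In \eqref{P}, the case $p=0$ means $-\log(x-\zeta)$. This loss is $+\infty$ on $(-\infty,\zeta)$ and equals its right limit at $\zeta$.

\begin{theorem}\label{main}
Let $m<n$ and let Assumption \ref{ass} hold. The problem is finitely solvable if and only if one of the following holds.
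\begin{itemize}
\item[(A)] The loss is \eqref{E} and $\ur=\bar r$. The constraints are arbitrary.
\item[(B)] The loss is \eqref{P} or \eqref{T}, and
\begin{itemize}
\item[(B1)] $\Pi$ is a cone and $\bar q\in\{0,\infty\}$;
\item[(B2)] in the case \eqref{T}, either $p_1=p_2$, or $\bar q=0$, or $\nu$ is a point mass;
\item[(B3)] either $\ur=\bar r$ or $\zeta=a=0$.
\end{itemize}
\item[(C)] The loss is $(x-\zeta)^2$, $\Pi$ is a linear subspace and $\bar q=0$. The rate may be random.
\end{itemize}
In each case \eqref{rep} holds with $d\le3$ and with $\Phi(x,\cdot)$ affine where it is finite.
\end{theorem}

\begin{remark}\rm
The quadratic problem of \cite{SX} with a constant rate belongs to (B). It leaves the list if the rate becomes random and $(\zeta,a)\ne(0,0)$, if new business is forbidden, or if $\Pi$ is replaced by a set that is not a cone. It also leaves the list if $\zeta>0$ and negative terminal wealth is prohibited.
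\end{remark}

\begin{remark}\rm
When $\bar q=0$, the proof does not use the claims. So the theorem also holds for pure investment in a Brownian filtration. In that setting $m<n$ cannot be dropped. Indeed, for $m=n$, $\Pi=\R^m$ and $r=a=0$, one has $(V^\theta)^*(u)=\E[\ell^*(u\xi_\tau)]$. The loss with $\ell^*(u)=u^2+u^4$ then needs only two parameters.
\end{remark}

Before proving the theorem, we study limits of value functions.

\subsection{Two operations on markets}

Nothing in this subsection assumes finite solvability. Take a market on $[0,h]$, an $\mathcal F_h$-measurable index $\iota\in\{0,\dots,k\}$, and markets $\theta_0,\dots,\theta_k$ with a common horizon. Their \emph{concatenation} follows the first market up to time $h$. It then follows $\theta_\iota$, driven by the increments of $(W,\gamma)$ after $h$.

\begin{lemma}\label{concat}
Let $F_i$ be the value function of $\theta_i$, and $V$ that of the concatenation. Then $V(x)\ge\inf\E[F_\iota(X_h)]$, where the infimum is over admissible strategies on $[0,h]$. Moreover $V(x)\le\E[F_\iota(X_h)]$ for each such strategy under which $X_h$ lies in a compact subset of $\bigcap_iI_{F_i}$.
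\end{lemma}
\pf
Given $\mathcal F_h$, the remainder of an admissible strategy is almost surely admissible for $\theta_\iota$. This proves the first inequality. For the second, take a finite grid in a compact subinterval of $\bigcap_iI_{F_i}$ containing the range of $X_h$. Choose a nearly optimal strategy for each $i$ and each grid point. After time $h$, use the convex combination of the strategies of the two grid points adjacent to $X_h$. By convexity, the conditional cost is at most the linear interpolant of $F_\iota$ at $X_h$, plus the tolerance. Let the mesh and the tolerance tend to zero.
\eof

A \emph{family} is a collection $F_\ep=V^{\theta_\ep}$, defined for all small $\ep>0$, with $\sup_\ep K(\theta_\ep)<\infty$. We write $F_\ep\to F$ if $F$ is a lower semicontinuous proper convex function with $I_F\ne\emptyset$, and $F_\ep(x)\to F(x)$ as $\ep\downarrow0$ except possibly at the endpoints of $I_F$. The properties of this convergence are collected in Appendix \ref{appA}.

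Our first operation chooses a market at random. Take families $F_{i,\ep}\to F_i$, $0\le i\le k$, which have a common horizon for each $\ep$. On $[0,\ep]$ use the rate $\ur$ and fixed constants $\mu,\sigma$. Since $m<n$, there is a unit vector $e$ with $\sigma e=0$. Put $W^\perp=e^\top W$, and split $\R$ into intervals $J_0,\dots,J_k$ that are equally likely for $W^\perp_\ep$. For positive weights $\alpha=(\alpha_0,\dots,\alpha_k)$ with sum $1$, set
\[
\chi^\alpha=(k+1)\sum_i\alpha_i\one_{J_i},\qquad H^\alpha(t,z)=\E[\chi^\alpha(z+W^\perp_{\ep-t})],
\]
and solve
\[
dR_t=\partial_z\log H^\alpha(t,R_t)\,dt+dW_t^\perp,\qquad R_0=0.
\]
Locally uniformly in $\alpha$, the drift is $O((\ep-t)^{-1/2})$, and it is Lipschitz in $(z,\alpha)$ for $t$ away from $\ep$. So $R$ exists on $[0,\ep]$, generates the same filtration as $W^\perp$, and $R_\ep$ is continuous in $\alpha$. This is Doob's $h$-transform: by Girsanov's theorem, the law of $R$ has density $\chi^\alpha(W_\ep^\perp)$ with respect to the law of $W^\perp$. Put $\iota=i$ on $\{R_\ep\in J_i\}$, so that $\PP(\iota=i)=\alpha_i$. Let $\theta^\alpha_\ep$ be the resulting concatenation and $V^\alpha_\ep$ its value function.

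\begin{lemma}\label{mix}
Suppose that $J=\bigcap_iI_{F_i}$ is nonempty.
\begin{itemize}
\item[(i)] $V^\alpha_\ep\to\sum_i\alpha_iF_i$. At each $x\in J$ the convergence is uniform in $\alpha$.
\item[(ii)] The map $\alpha\mapsto\theta^\alpha_\ep$ is continuous for the convergence in Definition \ref{def}(b). For $x\in J$ and small $\ep$, the map $\alpha\mapsto V_\ep^\alpha(x)$ is continuous.
\end{itemize}
\end{lemma}
\pf
(i) Put $x_\ep=\phi^{\ur}_\ep(x)$, so that $x_\ep\to x$. For $x\in J$ and small $\ep$, the zero strategy in Lemma \ref{concat} gives $V^\alpha_\ep(x)\le\sum_i\alpha_iF_{i,\ep}(x_\ep)$.

For the lower bound, take $u_0,\dots,u_k\in D$. The bounded martingale $\E[u_\iota|\mathcal F_t]$ is a stochastic integral against $W^\perp$, so it is orthogonal to $\xi G$. Hence $\E[u_\iota\xi_\ep G_\ep]=0$. Also $\iota$ and $\xi_\ep$ are independent. Lemma \ref{concat} and Fenchel's inequality give, for every $x\in\R$,
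\[
V^\alpha_\ep(x)\ge\sum_i\alpha_i\big(x_\ep u_i-\E[F_{i,\ep}^*(u_i\xi_\ep)]\big).
\]
The brackets do not depend on $\alpha$. By Lemma \ref{A2} they tend to $xu_i-F_i^*(u_i)$, whose supremum over $u_i\in D$ is $F_i(x)$. This proves (i).

(ii) The variable $R_\ep$ has no atoms, so $\iota$ is continuous in probability as a function of $\alpha$. This gives the first claim. Next, replace the component $W^\perp$ of $W$ by $R$ on $[0,\ep]$, and keep all later increments. This changes neither the filtration nor the form of \eqref{wealth}. The density of the new noise is bounded above and away from zero. Therefore
\[
V^\alpha_\ep(x)=\inf\E\big[\chi^\alpha(W^\perp_\ep)\,\ell(X)\big],
\]
where $X$ ranges over the terminal wealths in the market with equal weights. So $V_\ep^\alpha(x)$ is finite and concave in $\alpha$ on the open simplex, hence continuous.
\eof

\begin{lemma}\label{ball}
Suppose that $F_0,\dots,F_k$ are linearly independent on $J$. There are points $x_1,\dots,x_k\in J$, a closed ball $\mathbb B\subset\R^k$ and an affine choice of positive weights $\alpha(v)$, $v\in\mathbb B$, with the following property. For all small $\ep$, the map
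\[
\Psi(v)=\big(V_\ep^{\alpha(v)}(x_1),\dots,V_\ep^{\alpha(v)}(x_k)\big)
\]
is continuous, its image contains a ball, and it separates antipodal points of $\partial\mathbb B$.
\end{lemma}
\pf
Choose the points so that the matrix $(F_i(x_j)-F_0(x_j))_{1\le i,j\le k}$ is invertible. Then $\alpha\mapsto(\sum_i\alpha_iF_i(x_j))_j$ is an affine bijection from the open simplex onto an open subset of $\R^k$. Take a closed ball $\mathbb B$ in this subset, with centre $o$ and radius $2\rho$, and let $\alpha(v)$ be the inverse map. By Lemma \ref{mix}, for small $\ep$ the map $\Psi$ is continuous and $|\Psi(v)-v|\le\rho$. So it separates antipodal points. If $|v'-o|\le\rho$, then $v\mapsto v'+v-\Psi(v)$ maps $\mathbb B$ into itself. Brouwer's theorem gives $v$ with $\Psi(v)=v'$.
\eof

For $0\le\tau<T$, let $\CC_\tau$ be the set of limits of families in which $F_\ep$ has horizon $\tau+\ep$. Lemma \ref{mix} with $k=0$ shows that $\CC_\tau$ contains the lower semicontinuous hull of every value function $V$ with horizon $\tau$ and $I_V\ne\emptyset$. In particular $\ell\in\CC_0$. After renaming $2\ep$ as $\ep$, the same lemma shows that $\sum_i\alpha_iF_i\in\CC_\tau$ whenever $F_i\in\CC_\tau$ and $\bigcap_iI_{F_i}\ne\emptyset$.

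Our second operation inserts a short period with a large Sharpe ratio. For $K>0$, let $\log Z_K$ be normal with mean $-K/2$ and variance $K$. For $F\in\CC_\tau$, define
\[
S_KF(x)=\sup_{u\in D}\big\{xu-\E[F^*(uZ_K)]\big\}.
\]
Then $(S_KF)^*(u)=\E[F^*(uZ_K)]$ on $D$, and $S_KF\le F$ by Jensen's inequality.

\begin{lemma}\label{merton}
If $F\in\CC_\tau$, then $S_KF\in\CC_\tau$. If the markets approximating $F$ have constant rate $\ur$, those approximating $S_KF$ can be taken with constant rate $\ur$.
\end{lemma}
The proof is given in Appendix \ref{appB}.

\subsection{The form of the value functions}

In this subsection the problem is finitely solvable with $d$ parameters, and $0\le\tau<T$.

\begin{lemma}\label{linear}
Let $J$ be an open interval. The restrictions to $J$ of those $F\in\CC_\tau$ that are finite on $J$ span a linear space of dimension at most $d+1$.
\end{lemma}
\pf
Otherwise Lemma \ref{ball} applies with $k=d+1$, and all the markets in it have the same horizon $\tau+2\ep\le T$. Suppose (a) holds for this horizon. Then $\Psi(\mathbb B)$ lies in a locally Lipschitz image of a subset of $\R^d$. So it is a null set in $\R^{d+1}$, although it contains a ball. Suppose (b) holds. The Borsuk-Ulam theorem gives antipodal points of $\partial\mathbb B$ with the same value of $P$. By \eqref{rep} they have the same value of $\Psi$, which is also impossible.
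\eof

\begin{lemma}\label{pair}
Let $F_0,F_1\in\CC_\tau$ be finite and smooth on an open interval $J$, with $F_0'',F_1''>0$ and $F_0'F_1'>0$ there. Then $F_0''/F_1''$ is constant on $J$.
\end{lemma}
\pf
Let $\mathcal E$ be the space in Lemma \ref{linear}. For $t>0$, put $F=(F_0+tF_1)/(1+t)\in\CC_\tau$. Fix $x\in J$ and let $u_0=F'(x)\in D\setminus\{0\}$. Near $u_0$ the function $F^*$ is smooth and strictly convex, with $(F^*)''(u_0)=1/F''(x)$. Taylor's formula and the polynomial bound on $F^*$ give
\[
\E[F^*(uZ_K)]=F^*(u)+\tfrac K2u^2(F^*)''(u)+o(K),\qquad K\downarrow0,
\]
uniformly for $u$ near $u_0$. By concavity, the maximizers defining $S_KF(x)$ tend to $u_0$. Evaluating at $u_0$ and at a maximizer, we get
\[
\lim_{K\downarrow0}\frac{S_KF(x)-F(x)}K=-\frac{F'(x)^2}{2F''(x)}.
\]
The difference quotients lie in $\mathcal E$ by Lemma \ref{merton}. A finite-dimensional space is closed under pointwise limits. Hence
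\[
Q_t:=\frac{(F_0'+tF_1')^2}{F_0''+tF_1''}\in\mathcal E\qquad\text{for all }t>0.
\]

Put $\rho=F_0''/F_1''$. The rational function $t\mapsto Q_t(x)$ has a pole at $-\rho(x)$ unless $F_0'-\rho F_1'$ vanishes at $x$, and it has no other finite pole. Note that $(F_0'-\rho F_1')'=-\rho'F_1'$. If $\rho$ is not constant, then $\rho$ and $F_0'-\rho F_1'$ are both strictly monotone on some subinterval. There we find points $x_1,\dots,x_{d+2}$ that give distinct poles. The functions $t\mapsto Q_t(x_j)$ are then linearly independent on $(0,\infty)$. So some matrix $(Q_{t_i}(x_j))$ of size $d+2$ is invertible, contrary to $\dim\mathcal E\le d+1$.
\eof

\begin{theorem}\label{form}
Suppose that the problem is finitely solvable, and let $F\in\CC_\tau$. On each of the half-lines $(-\infty,0)$ and $(0,\infty)$ that lies in $D$,
\begin{equation}\label{forms}
(F^*)'(u)=\zeta+A|u|^\beta\qquad\text{or}\qquad(F^*)'(u)=\zeta+A\log|u|,
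\end{equation}
for some constants $\zeta$, $A$ and $\beta\ne0$.
\end{theorem}
\pf
Write the points of the half-line as $u=se^z$, with a fixed sign $s$. Let $g(z)$ be the right derivative of $F^*$ at $se^z$. The function $g$ is monotone. It grows at most exponentially, by convexity and Lemma \ref{A2}. We may assume that it is not constant. With $\mathsf N$ a standard normal variable, put
\[
g(K,z):=\big((S_KF)^*\big)'(se^z)=\E[Z_K\,g(z+\log Z_K)]=\E\big[g(z+K/2+\sqrt K\,\mathsf N)\big].
\]
This function is smooth for $K>0$ and satisfies
\begin{equation}\label{heat}
\partial_Kg=\tfrac12(\partial_{zz}g+\partial_zg).
\end{equation}
Each $g(K,\cdot)$ is a diffeomorphism of $\R$ onto the open interval $J$ with endpoints $g(\pm\infty)$. On $J$ the function $S_KF$ is smooth, has positive second derivative, and satisfies $(S_KF)'(g(K,z))=se^z$.

By Lemma \ref{pair}, $(S_KF)''/(S_1F)''$ is constant on $J$. Both first derivatives tend to zero at the endpoint $g(-\infty)$. Therefore $(S_KF)'=e^{-c(K)}(S_1F)'$ for some constant $c(K)$, which means that
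\[
g(K,z)=g(1,z+c(K)).
\]
Taking $z=0$ shows that $c$ is smooth, and $c(1)=0$. Differentiate at $K=1$ and use \eqref{heat}. We find that $g(1,\cdot)$ solves $f''=\beta f'$ with $\beta=2c'(1)-1$, and so do its translates $g(K,\cdot)$. As $K\downarrow0$, these converge to $g$ at its continuity points. The solution space has dimension two and $g$ is monotone, so $g$ is a solution too. Thus $g(z)=\zeta+Ae^{\beta z}$ if $\beta\ne0$, and $g(z)=\zeta+Az$ if $\beta=0$.
\eof

\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{Sufficiency.}
In case (A), \eqref{gain} gives $V^\theta(x)=e^{-\varrho\phi^r_\tau(x)}\inf\E[e^{-\varrho G_\tau}]$, so one parameter suffices.

In case (C), the terminal wealths form a translate of a linear subspace of $L^2$, and the translation is affine in $x$. The squared distance from $\zeta$ to this set is a quadratic polynomial in $x$. So three parameters suffice.

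In case (B) we may assume $\zeta=a=0$. Indeed, for a constant rate we can subtract from $X$ the uncontrolled wealth path that ends at $\zeta$. Now \eqref{wealth} is linear in $(x,\pi,q)$ and the strategies form a cone.

For the loss \eqref{P}, scaling gives $V^\theta(x)=V^\theta(1)x^p$ for $x>0$, or $V^\theta(1)-\log x$ if $p=0$. The identity $\E[\xi_\tau X_\tau/B_\tau]=x$ gives $V^\theta(x)=\ell(x)$ for $x\le0$. For the loss \eqref{T} we claim that
\begin{equation}\label{two}
V^\theta(x)=V^\theta(1)(x^+)^{p_1}+V^\theta(-1)(x^-)^{p_2}.
\end{equation}
If $p_1=p_2$, this follows by scaling. In the other cases of (B2) it follows by scaling once we may restrict to strategies with $xX_\tau\ge0$.

If $x<0$ or $\bar q=0$, wealth cannot change sign without hitting zero. Stopping all activity at that time does not increase the loss. Now let $x>0$ and let $\nu$ be the point mass at $y_0$. Given $(\pi,q)$, let $\tilde X$ be generated by $\pi$ and $\tilde q_t=\min\{q_t,\tilde X_{t-}^+/y_0\}$, with all activity stopped when $\tilde X$ reaches zero. This strategy is admissible and $\tilde X\ge0$. A claim at a time when $\tilde q<q$ sends $\tilde X$ to zero. So before $\tilde X$ reaches zero,
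\[
d(X-\tilde X)=\big[r(X-\tilde X)+\bar b(q-\tilde q)\big]dt.
\]
Hence $\tilde X_\tau=0$ or $0<\tilde X_\tau\le X_\tau$. This proves \eqref{two}.

\medskip
\noindent\textbf{Necessity.} Suppose that the problem is finitely solvable.

\medskip
\emph{Step 1: the loss.} Apply Theorem \ref{form} to $\ell\in\CC_0$. Let $\ell$ be decreasing. If $A=0$, or if the first form in \eqref{forms} holds with $\beta>0$, then $\ell$ is constant on $[\zeta,\infty)$. This contradicts strict convexity. The logarithmic form gives \eqref{E}. The first form with $\beta<0$ gives \eqref{P} with $p=1+1/\beta$.

Let $\ell$ have an interior minimizer $\zeta$. It is unique, so $(\ell^*)'(0\pm)=\zeta$. If $A=0$ on one half-line, then $\zeta$ would be an endpoint of $I_\ell$. So on both half-lines the first form holds with $A\ne0$ and $\beta>0$. This gives \eqref{T}.

In Steps 2--4 the loss is \eqref{P} or \eqref{T}, and we put $\ell_0(w)=\ell(\zeta+w)$.

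\medskip
\emph{Step 2: markets with a constant rate.} Take a market with a constant rate $r$ and horizon $\tau<T$. By \eqref{gain},
\[
V^\theta(x)=\hat V(\phi^r_\tau(x)-\zeta),\qquad \hat V(w):=\inf\E[\ell_0(w+G_\tau)].
\]
We claim that on each of the half-lines $w>0$ and $w<0$,
\begin{equation}\label{multiple}
\hat V\text{ is a positive multiple of }\ell_0\quad(\ell_0\text{ plus a constant if }p=0).
\end{equation}
The zero strategy and Fenchel's inequality give
\begin{equation}\label{sandwich}
\ell_0^*(u)\le\hat V^*(u)\le\E[\ell_0^*(u\xi_\tau)],\qquad u\in D.
\end{equation}
Fix a half-line in $D$ and let $p$ be the corresponding exponent. By Theorem \ref{form}, $\hat V^*$ is there an affine function plus a multiple of a power of $|u|$, of $\log|u|$, or of $u\log|u|$. If $p\ne0$, both bounds in \eqref{sandwich} are nonzero multiples of $|u|^{p/(p-1)}$ with the same sign, and $p/(p-1)\notin\{0,1\}$. Comparing orders as $|u|\to\infty$ and $|u|\to0$ shows that $\hat V^*$ is a multiple of this power. If $p=0$, then $\hat V^*(u)+\log|u|$ is bounded, and it is therefore constant. Taking conjugates proves \eqref{multiple}.

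Let $L$ be the half-line on which $\ell_0'<0$. Thus $L=(0,\infty)$ for \eqref{P} and $L=(-\infty,0)$ for \eqref{T}. We record three facts.
\begin{itemize}
\item[(F1)] Let $U$ and $U^0$ have the form \eqref{multiple}, and let $s\in\R$. If $U(w)\ge U^0(w+s)$ for all $w\in L$ with $|w|$ large, then $U\ge U^0$ on $L$. To see this, let $|w|\to\infty$.
\item[(F2)] If $\Xi$ is a bounded random variable with $\E[\Xi]>0$, and $w\in L$, then $\E[\ell_0(w+\delta\Xi)]<\ell_0(w)$ for small $\delta>0$. A small constant retention, stopped at the first claim, has a gain of this form. So $\hat V<\ell_0$ on $L$ whenever $\bar q>0$.
\item[(F3)] In markets with $\mu=0$, $\hat V(w)\to\ell_0(w)$ for $w\ne0$ as $\tau\downarrow0$. This follows from \eqref{sandwich}, because $\xi=\xi^0$.
\end{itemize}
In Steps 3 and 4 the rate is the constant $r=\ur$.

\medskip
\emph{Step 3: condition (B1).} Suppose $0<\bar q<\infty$ and take $\mu=0$. There is a constant $s$ with $0\le\E[G_\tau]\le s$ for all strategies. By Jensen's inequality, $\hat V(w)\ge\ell_0(w+s)$ for $w\in L$ with $|w|$ large. Then (F1) contradicts (F2).

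Suppose that $\Pi$ is not a cone. Then $t\pi_1\notin\Pi$ for some $\pi_1\in\Pi$ and $t>1$. Separation gives $\mu_1$ and $s\ge0$ such that $\mu_1^\top\pi\le s$ on $\Pi$ and $\mu_1^\top\pi_1>0$. Let $U_\tau$ be the function $\hat V$ for
\[
\mu_t=e^{-r(\tau-t)}\mu_1/\tau,\qquad\sigma_t=e^{-r(\tau-t)}(I_m,0)/\sqrt\tau.
\]
Let $U^0_\tau$ be that for the same $\sigma$ and $\mu=0$. The gains of one strategy in the two markets satisfy $G_\tau\le G^0_\tau+s$. For \eqref{P}, monotonicity gives $U_\tau(w)\ge U_\tau^0(w+s)$.

For \eqref{T}, the same inequality holds when $w<-s$. Indeed, in the second market stop the strategy when $w+s+G^0$ reaches $[0,\infty)$. There are no upward jumps, so the loss is then zero. If this never happens, then $w+G_\tau\le w+s+G_\tau^0<0$, and the loss in the second market is again no larger.

By (F1), $U_\tau\ge U_\tau^0$ on $L$. By (F3), $\liminf_{\tau\downarrow0}U_\tau\ge\ell_0$ on $L$. On the other hand, hold $\pi_1$ in the first market, with $q=0$, until the gain leaves $(-1,1)$. The terminal gain is bounded, has positive mean, and its law does not depend on $\tau$. By (F2), a small multiple of this strategy gives $\sup_\tau U_\tau(w)<\ell_0(w)$ for $w\in L$. This contradiction proves (B1).

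\medskip
\emph{Step 4: condition (B2).} Suppose that the loss is \eqref{T} with $p_1\ne p_2$, that $\bar q=\infty$, and that $\nu$ is not a point mass. Choose $0<y_0\le y_1$ such that $\Gamma_1=[y_0,y_1]$ and $\Gamma_2=(y_1,\infty)$ both have positive $\nu$-measure. The function
\[
\psi=\frac{\one_{\Gamma_1}}{\int_{\Gamma_1}y\,\nu(dy)}-\frac{\one_{\Gamma_2}}{\int_{\Gamma_2}y\,\nu(dy)}
\]
satisfies $\int y\psi(y)\,\nu(dy)=0$ and $\bar\psi:=\int\psi\,d\nu>0$.

Fix $\delta>0$. A direct computation gives $S_K\ell(\zeta+1)=A_1e^{-Kp_1/(2(p_1-1))}$. So Lemma \ref{merton} and \eqref{multiple} provide a market $\theta_1$, with rate $r$ and horizon $\ep<T/2$, whose function $\hat V$ is at most $\delta w^{p_1}$ for $w>0$. Put $h=T/2$, $\tau=h+\ep$ and $\mathcal A=\{T_1\le h,\ Y_1\in\Gamma_1\}$. Consider the market with $\mu=0$ and $\sigma=(I_m,0)$ up to time $h$, which keeps these coefficients on $\mathcal A$ and follows $\theta_1$ off $\mathcal A$. By \eqref{multiple}, it has $\hat V(w)=\kappa w^{p_1}$ for $w>0$, with some $\kappa>0$. Write $\hat X=w+G$ and $\hat q_t=e^{r(\tau-t)}q_t$. The constants $c_0$ and $C$ below depend on neither $\delta$ nor $w$.

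First use $\pi=0$ and $\hat q_t=\one_{\{t\le T_1\}}\hat X_{t-}/y_0$ on $[0,h]$. Then $|\hat X_h|\le Cw$, and $\hat X_h\le0$ on $\mathcal A$. Lemma \ref{concat} gives $\kappa w^{p_1}\le C\delta w^{p_1}+Cw^{p_2}$. Divide by $w^{p_1}$, and let $w$ tend to $0$ or $\infty$ so that $w^{p_2-p_1}\to0$. We obtain
\begin{equation}\label{small}
\kappa\le C\delta.
\end{equation}

Next put $U=\psi(Y_1)\one_{\{T_1\le h\}}\xi_\tau/\xi_{T_1\wedge h}$. For any strategy, optional sampling and the compensation formula give
\begin{align*}
\E[U\hat X_\tau]&=\lambda\,\E\int_0^{h\wedge T_1}\!\!\int\psi(y)(\hat X_{t-}-\hat q_ty)\,\nu(dy)\,dt\\
&=\lambda\bar\psi\int_0^h\E[\hat X_t\one_{\{t<T_1\}}]\,dt\ \ge\ \bar\psi(1-e^{-\lambda h})w=:c_0w.
\end{align*}
For the inequality, note that before $T_1\wedge h$ the process $\hat X$ is at least $w$ plus a continuous square integrable martingale starting at zero. That martingale is orthogonal to the bounded martingale $e^{\lambda t}\one_{\{t<T_1\}}$.

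The variable $U$ has all moments. Moreover $U^+$ vanishes off $\mathcal A$, and $\xi=\xi^0$ on $\mathcal A$. So $U^+\le C(1+\eta_r)^{N_T}$. Take a strategy with cost at most $2\kappa w^{p_1}$. H\"older's inequality gives
\[
c_0w\le\E[U^+\hat X_\tau^+]+\E[U^-\hat X_\tau^-]\le C\kappa^{1/p_1}w+C_\delta\,w^{p_1/p_2},
\]
where $C_\delta$ does not depend on $w$. Divide by $w$, and let $w$ tend to the other end of $(0,\infty)$. We get $c_0\le C\kappa^{1/p_1}$, which contradicts \eqref{small} for small $\delta$.

\medskip
\emph{Step 5: the interest rate.} If $\ur=\bar r$, Steps 1--4 give (A) or (B). So let $\ur<\bar r$.

For the loss \eqref{E}, a market with constant rate $r$ and horizon $\tau<T$ has value function $c_r\exp(-\varrho e^{r\tau}x)$. Here $c_r>0$, since the conjugate is finite on $D$. These functions are linearly independent for different $r$, contrary to Lemma \ref{linear}.

So the loss is \eqref{P} or \eqref{T}, and (B1), (B2) hold. If $\zeta=a=0$, we are in case (B). Assume $(\zeta,a)\ne(0,0)$; we shall derive (C). We have
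\begin{equation}\label{centre}
\phi^r_\tau(x)-\zeta=e^{r\tau}(x-h_r),\qquad h_r=\zeta e^{-r\tau}-a\int_0^\tau e^{-rs}ds.
\end{equation}
The function $r\mapsto h_r$ is analytic, is not identically zero, and tends to zero as $r\to\infty$. Hence it takes infinitely many values on $[\ur,\bar r]$.

Fix $(\mu,\sigma)$ and $\tau<T$. By (B1), the factor $e^{r(\tau-s)}$ in \eqref{gain} can be absorbed into the strategy. So $\hat V$ does not depend on the constant rate $r$, and the value function is $V_r(x)=\hat V(e^{r\tau}(x-h_r))$. Choose rates with $h_r<h_{r'}$. Apply Lemma \ref{pair} to $V_r$ and $V_{r'}$ on $(h_{r'},\infty)$, and for \eqref{T} also on $(-\infty,h_r)$. By \eqref{multiple}, the ratio of second derivatives is a positive multiple of $(|x-h_r|/|x-h_{r'}|)^{p-2}$, where $p$ is the relevant exponent. Thus $p=2$. The loss is therefore \eqref{T} with $p_1=p_2=2$, and
\[
\hat V(w)=P_1(w^+)^2+P_2(w^-)^2.
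\]
If $P_1\ne P_2$, then $V_r''$ jumps exactly at $h_r$. Infinitely many of the $V_r$ are then linearly independent, contrary to Lemma \ref{linear}. So $P_1=P_2$ for all $(\mu,\sigma)$ and all $\tau<T$.

Take a constant $\sigma$ and a constant $\mu$ with $\mu^\top\pi\ge0$ on $\Pi$. Then $\E[G_\tau]\ge0$ for every strategy, and Jensen's inequality gives $P_1=A_1$. Hence $P_2=A_1$. Taking $\mu=0$ and using (F3), we get $A_1=A_2$. It follows that $\hat V=\ell_0$ for every such $\mu$. By (F2), $\bar q=0$. Also every such $\mu$ vanishes on $\Pi$, since otherwise the stopped investment of Step 3 would give $\hat V<\ell_0$ on $L$. So $0$ is in the relative interior of the cone $\Pi$, and $\Pi$ is a subspace. This is (C).
\eof

\section{The mean-variance problem with a random interest rate}\label{mv}

Theorem \ref{main} concerns formulas valid for all bounded stock coefficients. We now keep these coefficients constant and let only the rate vary. In this section $m<n$, $\Pi$ is a cone, $\bar q=\infty$, $\mu$ and $\sigma$ are constants, and $\ur<\bar r$. Let $\mathcal R$ be the set of predictable $[\ur,\bar r]$-valued processes on $[0,T]$, with the topology of convergence in measure. Put
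\[
\kappa_1=\max_{v\in\Pi}\{-2v^\top\mu-|\sigma^\top v|^2\},\qquad
\kappa_2=\max_{v\in\Pi}\{2v^\top\mu-|\sigma^\top v|^2\}+\frac{b^2}{\lambda\sigma_Y^2}.
\]
For a constant rate $r$ and horizon $\tau$, the SREs of \cite{SX} have initial values $e^{(2r-\kappa_i)\tau}$, $i=1,2$. Hence \cite[Remark 3.6 and Theorem 3.7]{SX} give
\begin{equation}\label{SXformula}
\inf\E[(X_\tau-\zeta)^2]=f_\tau(\phi^r_\tau(x)-\zeta),\qquad f_\tau(w)=e^{-\kappa_1\tau}(w^+)^2+e^{-\kappa_2\tau}(w^-)^2.
\end{equation}
We assume the nondegeneracy condition
\begin{equation}\label{nondeg}
\kappa_1\ne\kappa_2.
\end{equation}
It holds if $\Pi$ is a subspace. It also holds if $\mu^\top v\ge0$ on $\Pi$, as in the no-shorting model with nonnegative excess returns. In general it fails for at most one value of $\eta_r$.

For a fixed initial wealth $x$ and $r\in\mathcal R$, the efficient frontier is described by
\[
\Var_r(z)=\inf\big\{\Var(X_T):\ (\pi,q)\text{ admissible},\ \E[X_T]\ge z\big\}.
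\]

\begin{theorem}\label{frontier}
In the setting of this section, assume \eqref{nondeg} and $(x,a)\ne(0,0)$. There are a compact interval $\mathcal Z$ and a constant $c>0$ with the following property. For every $d\ge1$ and every continuous map $P:\mathcal R\to\R^d$, there are $r,r'\in\mathcal R$ such that $\Var_r$ and $\Var_{r'}$ are finite and
\[
P(r)=P(r'),\qquad\sup_{z\in\mathcal Z}|\Var_r(z)-\Var_{r'}(z)|\ge c\,d^{-3}.
\]
Both rates can be taken to change their value at most once.
\end{theorem}
\pf
Let $v_r(\zeta)=\inf\E[(X_T-\zeta)^2]$, which is convex in $\zeta$. We have
\begin{equation}\label{envelope}
\inf_z\{\Var_r(z)+(\zeta-z)^2\}=\inf_{\zeta'\ge\zeta}v_r(\zeta'),
\end{equation}
since both sides equal the infimum of $\Var(X_T)+[(\zeta-\E[X_T])^+]^2$ over all strategies.

As in \eqref{centre}, the map $\rho\mapsto\phi^\rho_T(x)$ is analytic and not constant. Its range on $[\ur,\bar r]$ contains an interval $[k_0,k_0+2\Delta]$ with $\Delta>0$. The zero strategy bounds $v_r$ on this interval, uniformly in $r\in\mathcal R$. So for $\zeta$ in this interval, the left infimum in \eqref{envelope} may be restricted to one compact interval $\mathcal Z$, independent of $r$.

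Put $P_i=e^{-\kappa_iT}\le1$, $\delta=P_2/6$, $h=\Delta/(3(d+1))$, and
\[
k_{j,l}=k_0+\Delta+(3j+l)h,\qquad0\le j\le d,\quad0\le l\le3.
\]
For $s\in[-1,1]^{d+1}$, give the point $k_0$ the weight $1-\delta$, and give $k_{j,l}$ the weight
\[
\alpha_{j,l}(s)=\frac{\delta}{8(d+1)}\binom3l\Big(1+\frac{(-1)^ls_j}2\Big).
\]
These weights are positive and have sum $1$. To each of the points $k$ attach a constant rate $\rho$ with $\phi_T^\rho(x)=k$. Apply the construction of Lemma \ref{mix} to the corresponding markets with horizon $T-\ep$. It gives a rate $r(s)\in\mathcal R$ that is continuous in $s$ and changes only at time $\ep$. Its frontier is finite, because a constant retention after time $\ep$ gives an arbitrarily large mean. By Lemma \ref{mix} and \eqref{SXformula}, for each $\zeta$ and uniformly in $s$,
\[
v_{r(s)}(\zeta)\to\bar v_s(\zeta):=(1-\delta)f_T(k_0-\zeta)+\sum_{j,l}\alpha_{j,l}(s)f_T(k_{j,l}-\zeta),\qquad\ep\downarrow0.
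\]

We have $\bar v_s(k_0)\le4\delta\Delta^2<(1-\delta)P_2\Delta^2\le\bar v_s(k_0+\Delta)$. So for small $\ep$, every $v_{r(s)}$ is increasing on $[k_0+\Delta,\infty)$. There the right side of \eqref{envelope} equals $v_{r(s)}(\zeta)$. Consequently, for every $j$,
\begin{equation}\label{compare}
\sup_{z\in\mathcal Z}|\Var_{r(s)}(z)-\Var_{r(-s)}(z)|\ge|v_{r(s)}(k_{j,2})-v_{r(-s)}(k_{j,2})|.
\end{equation}
Now $f_T(w)=P_2w^2+(P_1-P_2)(w^+)^2$, and third differences annihilate quadratics. So only the block with index $j$ contributes to $\bar v_s-\bar v_{-s}$ at $k_{j,2}$, and
\[
|\bar v_s(k_{j,2})-\bar v_{-s}(k_{j,2})|=\frac{\delta|P_1-P_2|h^2}{8(d+1)}|s_j|=\frac{\delta|P_1-P_2|\Delta^2}{72(d+1)^3}|s_j|.
\]
Fix $\ep$ so small that the right side of \eqref{compare} is at least half of this number whenever $|s_j|=1$. The Borsuk-Ulam theorem, applied on the boundary of the cube, gives $s$ with $\max_j|s_j|=1$ and $P(r(s))=P(r(-s))$. These two rates have the required properties.
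\eof

Thus any formula for the frontier that is built from $d$ continuous functionals of the rate has worst-case error at least $c\,d^{-3}/2$. No regularity of the formula is needed.

One might instead tailor both the equations and the formula to a given market. In general this fails too. Let $V(t,x)$ be the essential infimum of $\E[(X_T-\zeta)^2|\mathcal F_t]$ over admissible strategies on $[t,T]$, with $X_t=x$.

\begin{theorem}\label{single}
In the setting of this section, assume \eqref{nondeg} and $(\zeta,a)\ne(0,0)$, and let $0<t_0<T$. There is a rate $r\in\mathcal R$ with the following property. For no $d$ do there exist an $\R^d$-valued random vector $P$ and a deterministic function $\Phi$, locally Lipschitz in its second argument, such that
\[
V(t_0,x)=\Phi(x,P)\quad\text{a.s., for each }x\in\R.
\]
\end{theorem}
\pf
By \eqref{SXformula}, \eqref{nondeg} and \eqref{centre}, the value functions with constant rates and horizon $T-t_0$ have second derivatives that jump at infinitely many different points. So they span an infinite-dimensional space. For each $k\ge1$, apply Lemma \ref{ball} to $k+1$ independent ones, approximated by the same markets with horizon $T-t_0-\ep$. We obtain points $x^k_1,\dots,x^k_k$ and a compact set of markets with horizon $T-t_0$, whose value vectors at these points cover a ball $\mathbb B_k\subset\R^k$. A continuous map on a compact metric space has a Borel right inverse on its image. So we may assign to each point of $\mathbb B_k$, measurably, a market with that value vector.

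Let $r=\ur$ on $[0,t_0]$. Use $W_{t_0}$ to draw $k$ with probability $2^{-k}$, and then a uniform point of $\mathbb B_k$. After $t_0$, follow the assigned market. Then $V(t_0,x)$ is the value of the drawn market. One inequality follows by conditioning. The other holds because the cost is continuous on the separable space of strategies, so a countable set of strategies suffices.

Given $k$, the vector $(V(t_0,x^k_j))_{j\le k}$ is therefore uniform on $\mathbb B_k$. For $k>d$, it cannot lie almost surely in a locally Lipschitz image of a subset of $\R^d$.
\eof

\section{Concluding remarks}\label{cr}

We have classified the finitely solvable investment-reinsurance problems for $m<n$, bounded claims and losses satisfying Assumption \ref{ass}. In this class, if any finite number of parameters suffices, then three do. The deterministic rate, the conic constraint and the unbounded retention in \cite{SX} thus mark real limits of the Riccati method. Our results concern value functions and frontiers. They do not exclude descriptions that depend on the initial wealth, or finite systems for special classes of markets.

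Several questions remain. (1) What is the classification when $m=n$, so that the claims are the only untraded noise? (2) How does the list change if the stock coefficients are confined to a fixed bounded set, or if the constraints depend on wealth? (3) Is the order $d^{-3}$ in Theorem \ref{frontier} sharp, and can a system of $d$ BSDEs attain the best order?

\appendix

\section{Facts about convergence of convex functions}\label{appA}

We use the following combination of \cite[Theorems 7.17 and 11.34]{RW}.

\begin{lemma}\label{A1}
Let $F_\ep$ and $F$ be proper convex functions on $\R$, with $F$ lower semicontinuous and $I_F\ne\emptyset$. The following are equivalent:
\begin{itemize}
\item[(i)] $F_\ep$ converges to $F$ pointwise on a dense set;
\item[(ii)] $F_\ep$ converges to $F$ uniformly on compact sets that avoid the endpoints of $I_F$;
\item[(iii)] $F_\ep$ epi-converges to $F$;
\item[(iv)] $F^*_\ep$ epi-converges to $F^*$.
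\end{itemize}
If $I_{F^*}\ne\emptyset$, they are also equivalent to (i) and to (ii) for the conjugates.
\end{lemma}

\begin{lemma}\label{A2}
Let $F_\ep$ be a family with $F_\ep\to F$. Then $I_{F^*}=D$, $F(x)=\sup_{u\in D}\{xu-F^*(u)\}$, and $F_\ep^*\to F^*$ locally uniformly on $D$. For small $\ep$,
\[
|F_\ep^*(u)|+|F^*(u)|\le C(|u|^M+|u|^{-M}),\qquad u\in D\setminus\{0\}.
\]
Suppose that positive random variables $\Xi_\ep$ converge in law to $\Xi>0$, and that their moments of each real order are bounded. Then $\E[F_\ep^*(u\Xi_\ep)]\to\E[F^*(u\Xi)]$ for $u\in D$.
\end{lemma}
\pf
The upper bound \eqref{dualbound} is uniform in $\ep$ and passes to the epi-limit. The lower bound follows from $F_\ep^*(u)\ge x_0u-F_\ep(x_0)$ with $x_0\in I_F$. If $\ell$ is decreasing, all the conjugates are infinite on $(0,\infty)$. So $I_{F^*}=D$, and Lemma \ref{A1} gives the locally uniform convergence. The formula for $F$ is $F=F^{**}$. Finally, $F_\ep^*(u\Xi_\ep)$ converges in law to $F^*(u\Xi)$, and it is uniformly integrable by the polynomial bound.
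\eof

\section{Proof of Lemma \ref{merton}}\label{appB}

We first choose $\pi_0\in\Pi$ and $\mu_0\in\R^m$ with $\mu_0^\top\pi_0=1$. If $0$ is in the relative interior of $\Pi$, we can arrange that $-\pi_0\in\Pi$. We call this the two-sided case. Otherwise a supporting hyperplane at $0$ lets us arrange that $\mu_0^\top\pi\ge0$ on $\Pi$. We call this the one-sided case.

The matrix $\mu_0\mu_0^\top+I_m-\pi_0\pi_0^\top/|\pi_0|^2$ is positive definite and maps $\pi_0$ to $\mu_0$. Write it as $\sigma_0\sigma_0^\top$ with $\sigma_0\in\R^{m\times n}$. Then $v=\sigma_0^\top\pi_0$ is a unit vector. Fix a sign $s$, and on $[0,\ep]$ take
\[
r=\ur,\qquad\sigma=\sigma_0/\ep,\qquad\mu=s\sqrt{K/\ep}\;\mu_0/\ep.
\]
Then $\vartheta=s\sqrt{K/\ep}\,v$ and $\int_0^\ep|\vartheta|^2dt=K$. Also $\xi_\ep=Z\xi^0_\ep$, where $Z=\exp(-\vartheta^\top W_\ep-K/2)$ has the law of $Z_K$.

Let $F_\ep\to F$ be a family with horizons $\tau+\ep$. Follow the market above by the market of $F_\ep$, and let $V_\ep$ be the value function. The $V_\ep$ form a family. Put $\hat V_\ep=V_\ep\circ(\phi^{\ur}_\ep)^{-1}$. Call $u\in D$ \emph{active} if $u\ne0$ in the two-sided case, and if $su<0$ in the one-sided case. We claim that, for $u\in D$,
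\begin{equation}\label{claim}
\hat V_\ep^*(u)\to g(u):=\begin{cases}\E[F^*(uZ_K)],&u\text{ active},\\ F^*(u),&\text{otherwise}.\end{cases}
\end{equation}

\emph{Upper bound.} Put $U=u\xi_\ep$ if $u$ is active, and $U=u\xi^0_\ep$ otherwise. Then $\E[U]=u$, and $\E[UG_\ep]\ge0$ for every strategy. In the active case this expectation vanishes. In the other case it equals $\E\int_0^\ep\xi_t^0e^{\ur(\ep-t)}u\,\pi_t^\top\mu\,dt$, whose integrand is nonnegative. Lemma \ref{concat} and Fenchel's inequality give $\hat V_\ep^*(u)\le\E[F_\ep^*(U)]$. This tends to $g(u)$ by Lemma \ref{A2}.

\emph{Lower bound.} The zero strategy gives $\hat V_\ep^*\ge F_\ep^*$, which settles the case where $u$ is not active. Let $u$ be active and let $I\subset I_F$ be a compact interval. Take a smooth Lipschitz function $f:\R\to I$ such that $uf$ is nondecreasing. Under the measure with density $Z$, the process $\tilde W_t=W_t+\vartheta t$ is a Brownian motion, and $\log Z=K/2-\vartheta^\top\tilde W_\ep$. Let $\varphi_t$ be the conditional expectation of $f'(\log Z)$ given $\mathcal F_t$ under this measure. It\^o's formula gives
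\[
f(\log Z)=w-\int_0^\ep\varphi_t\,\vartheta^\top d\tilde W_t,\qquad w=\E[Zf(\log Z)].
\]
Thus $w+G_\ep=f(\log Z)$ for the strategy
\[
q_t=0,\qquad\pi_t=-s\sqrt{K\ep}\;e^{-\ur(\ep-t)}\varphi_t\,\pi_0.
\]
The process $\varphi$ is bounded uniformly in $\ep$, and $u\varphi\ge0$. So the coefficient of $\pi_0$ tends to zero uniformly, and it is nonnegative in the one-sided case. Hence the strategy is admissible for small $\ep$. Lemma \ref{concat} and the uniform convergence of $F_\ep$ near $I$ yield
\[
\liminf_{\ep\downarrow0}\hat V_\ep^*(u)\ge\E\big[uZf(\log Z)-F(f(\log Z))\big].
\]
Let $f_I(z)$ be the smallest maximizer of $x\mapsto ue^zx-F(x)$ on $I$. Then $uf_I$ is nondecreasing. The mollifications of $f_I$ are allowed choices of $f$, and they converge to $f_I$ almost everywhere. By dominated convergence, the lower limit is at least $\E[\max_{x\in I}\{uZx-F(x)\}]$. As $I$ increases to $I_F$, this increases to $\E[F^*(uZ)]$. This proves \eqref{claim}.

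The limit $g$ is finite and convex on $D$, and $g\ge F^*$. So the function $\tilde F(x)=\sup_{u\in D}\{xu-g(u)\}$ is finite on $I_F$, and $\tilde F^*=g$ on $D$. If $\ell$ is decreasing, then $\hat V_\ep^*$ and $\tilde F^*$ are infinite on $(0,\infty)$. Lemma \ref{A1} gives $\hat V_\ep\to\tilde F$. Since $\phi^{\ur}_\ep$ tends to the identity, also $V_\ep\to\tilde F$. Renaming $2\ep$ as $\ep$, we get $\tilde F\in\CC_\tau$.

In the two-sided case, $\tilde F=S_KF$. In the one-sided case, apply the construction first with $s=1$ and then with $s=-1$; the result is $S_KF$. All the added periods have rate $\ur$.
\eof

\end{document}
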